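# A sharp logarithmic threshold for active set identification by proximal stochastic gradient methods with a sample variance test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonsmooth regularizers are used to obtain structured solutions, but gradient noise can push the iterates of a proximal method off this structure infinitely often. We study methods, such as Prox-LISA, that redraw a larger mini batch until the estimated variance of its gradient is below a tolerance $\varepsilon_k$. We assume independent draws and a noise moment of some order $p>1$ that is bounded along the iterates, so the true variance may be infinite. We prove that the test forces the gradient errors to obey a Gaussian bound: almost surely, the sum of their squared norms over any fixed number of consecutive iterations is asymptotically at most $2\limsup_k\varepsilon_k\log k$. For convex problems with a bounded solution set and regularly vanishing, nonsummable steplengths, an active set with margin $\delta$ is then identified in finite time if $\limsup_k\varepsilon_k\log k<\delta^2/2$. This constant is optimal. For steplengths in $[\alpha_{min},1/L]$, the constant $\delta^2/4$ suffices. For Prox-LISA with nonincreasing tolerances and any maximal steplength, $\varepsilon_k\log k\to0$ is necessary and sufficient to guarantee identification along bounded trajectories, over the possibly nonconvex problems with uniformly smooth losses, nowhere vanishing noise and the Sard property. By contrast, a bound $\mathcal O(k^{-a})$ on the true variance does not guarantee identification for any $a<1$.

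**Keywords:** Stochastic proximal methods, Adaptive sampling, Active set identification, Heavy-tailed noise, Large deviations

## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}P(x):=F(x)+R(x),\qquad F(x)=\mathbb E[f(x,\xi)],\tag{1}$$

where $F$ is smooth, $R$ is convex, and independent copies of $\xi$ can be drawn. This covers online learning and finite sums sampled with replacement. The term $R$ usually places the solutions on a set of low complexity, such as the vectors with a given support. A method *identifies* this set if all but finitely many of its iterates belong to it.

Deterministic forward-backward methods have this property under standard conditions [11, 14]. The Proximal Stochastic Gradient (Prox-SG) method with a fixed mini batch size generally does not [9, 13, 16]. Identification can be restored by carrying gradient information across iterations, as in dual averaging [9, 13], SAGA and Prox-SVRG [16], recursive estimators [7] and normal map methods [17]. These results assume at least a finite variance. Prox-SG itself identifies if its gradient errors are eventually small along the trajectory [19]. It remains to determine how much variance reduction this requires.

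Franchini, Porta, Ruggiero and Trombini [10] proposed Prox-LISA, a line search variant of Prox-SG that stores no past gradients. Following [3, 6], it enlarges the mini batch until a sample estimate of the variance is at most $\varepsilon_k$. Their analysis treats this test as a substitute for a bound on the true variance. They justify the implementation for summable tolerances and steplengths below $1/L$, where $L$ is the Lipschitz constant of $\nabla F$. Their experiments use the $\ell_1$ norm, but identification is not studied.

A single variance test cannot certify accuracy for all distributions, because the sample may miss rare large values [1]. Large deviations of self-normalized sums are known for a fixed distribution without moment assumptions [18]. Here, however, the distribution changes with the iterate and the sample size depends on earlier tests. Recent work selects the sample size from the preceding batch [20], or bounds the probability of passing a variance test with an inaccurate mean in order to certify stationarity [21]. We know of no earlier necessary and sufficient condition on the tolerances for identification.

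**Contributions.** We show that the implemented test is much stronger than the variance bound it is meant to approximate. The main tool is the dimension-free inequality

$$\mathbb P(\text{test passed and error}>\delta)\le C\exp\Big(-\frac{(1-\eta)\delta^2}{2\varepsilon}\Big)+C\exp(-cn)\,\mathbb P(\text{test failed})$$

for a sample of size $n$ with a bounded moment of order $p>1$. In Prox-LISA each size can fail only once, so the last term has a finite total over the whole run. The remaining term is Gaussian.

For convex problems with a bounded solution set, this gives an identification threshold that involves no condition number, dimension or noise level. It is exact for vanishing steplengths and within a factor of two for steplengths up to $1/L$. For nonconvex problems with the Sard property, $\varepsilon_k=o(1/\log k)$ gives stationarity and identification along bounded trajectories, and no weaker condition on monotone tolerances does. With a simple restart of the sample size, polylogarithmically many samples per iteration suffice in expectation. Plain averages of predetermined size can require polynomially many.

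Section 2 presents the class of methods and the main theorems. Section 3 treats the line search and the sampling cost. Section 4 shows that the conditions are sharp.

## 2 A class of proximal stochastic gradient methods with a variance test

**Assumption 1.**

(i) $R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous, and $\operatorname{dom}(R)$ is closed.

(ii) $F$ is differentiable on $\mathbb R^d$ and $\nabla F$ is $L$-Lipschitz continuous, with $L>0$.

**Assumption 2.** There is $p\in(1,2]$ such that, for every $x\in\operatorname{dom}(R)$,

$$\mathbb E[\nabla f(x,\xi)]=\nabla F(x),\qquad \sigma(x):=\big(\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^p\big)^{1/p}<\infty .$$

We write $\partial P=\nabla F+\partial R$ and call $x$ stationary if $0\in\partial P(x)$. The following notion is taken from [8].

**Definition 1.** A set $\mathcal M$ is *identifiable* at a stationary point $\bar x$ if $y_j\in\mathcal M$ for all large $j$ whenever $y_j\to\bar x$, $v_j\in\partial R(y_j)$ and $v_j\to-\nabla F(\bar x)$.

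If $R$ is $C^2$-partly smooth at $\bar x$ relative to a manifold and $-\nabla F(\bar x)\in\operatorname{ri}\partial R(\bar x)$, that manifold is identifiable [11]. This includes the fixed rank manifolds of the nuclear norm.

For convex problems we also use a quantitative notion.

**Definition 2.** Let $F$ be convex, let $x^*$ solve (1), and set $v^*=-\nabla F(x^*)$. A nonempty closed convex set $\mathcal M$, with projection $\Pi$, has *margin* $\delta>0$ if

$$R(x)\ge R(\Pi x)+{v^*}^T(x-\Pi x)+\delta\|x-\Pi x\|\qquad\forall x\in\mathbb R^d.$$

For $R=\lambda\|\cdot\|_1$, let $J=\{j:|v_j^*|<\lambda\}$. The subspace $\{x:x_J=0\}$ has margin $\min_{j\in J}(\lambda-|v_j^*|)$, the type of gap that governs deterministic identification [14]. Group norms are analogous. If $R$ is polyhedral, the set of minimizers of $R(x)-{v^*}^Tx$ has a positive margin, because these minima are weak sharp [5]. None of these examples requires strict complementarity.

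### 2.1 The algorithm

Fix $x^{(0)}\in\operatorname{dom}(R)$ and deterministic tolerances $\varepsilon_k>0$. A *trial* of size $n\ge2$ at iteration $k$ draws fresh independent samples $\xi_1,\dots,\xi_n$ and computes

$$g=\frac1n\sum_{i=1}^n\nabla f(x^{(k)},\xi_i),\qquad V=\frac1{n(n-1)}\sum_{i=1}^n\|\nabla f(x^{(k)},\xi_i)-g\|^2.\tag{2}$$

The trial is *accepted* if $V\le\varepsilon_k$, and *rejected* otherwise. Trials are repeated until one is accepted. Its mean is denoted by $g^{(k)}$, and

$$x^{(k+1)}=\operatorname{prox}_{\alpha_kR}\big(x^{(k)}-\alpha_kg^{(k)}\big),\qquad e^{(k)}=g^{(k)}-\nabla F(x^{(k)}).\tag{3}$$

The steplength $\alpha_k>0$ may depend on all samples drawn so far, including the accepted one. Because of the test, $g^{(k)}$ is in general biased. We denote by $\mathcal F_k$ the history before iteration $k$.

**Assumption 3.** The size of each trial is determined by the history before that trial. After a rejection the size strictly increases. Moreover, one of the following rules is used throughout.

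(a) Each iteration starts with a size at least as large as the last accepted size.

(b) Iteration $k$ starts with a size at least $\nu_k$, where $\nu_k$ is deterministic and $\nu_k/\log k\to\infty$.

Lemma 3 below shows that each iteration terminates almost surely (a.s.). The tolerances enter our results through

$$\tau=\inf\Big\{c>0:\ \sum_k\exp(-c/\varepsilon_k)<\infty\Big\}\in[0,\infty].\tag{4}$$

Comparison with $\sum_k k^{-s}$, $s>1$, gives $\tau\le\limsup_k\varepsilon_k\log k$. Equality holds for nonincreasing tolerances, since convergence of the series then makes $k\exp(-c/\varepsilon_k)$ bounded.

We also use the event

$$\Omega_b=\{\sup\nolimits_k\sigma(x^{(k)})<\infty\}.$$

It is certain if $\sigma$ is bounded on $\operatorname{dom}(R)$. If $\sigma$ is bounded on bounded sets, it contains all bounded trajectories.

The theorems of this section are proved in Appendix 5. The first concerns one trial.

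**Theorem 1.** *Let $p\in(1,2]$, $\sigma,\delta>0$ and $\eta\in(0,1)$. There are $C,c>0$, depending only on these four numbers, with the following property. Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of a random vector $X$ with $\mathbb EX=0$ and $\mathbb E\|X\|^p\le\sigma^p$. Let $\bar X$ be their mean and $V=\frac1{n(n-1)}\sum_i\|X_i-\bar X\|^2$. Then, for every $\varepsilon>0$,*

$$\mathbb P(\|\bar X\|>\delta,\ V\le\varepsilon)\le C\exp\Big(-\frac{(1-\eta)\delta^2}{2\varepsilon}\Big)+C\exp(-cn)\,\mathbb P(V>\varepsilon).\tag{5}$$

The last term cannot be omitted. If $X=\pm2\delta$ with equal probabilities, the left side is at least $2^{1-n}$ for every $\varepsilon$. Over a whole run, however, this term accounts for only finitely many iterations.

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold.*

*i) Suppose that $\sigma(x)\le\sigma$ on $\operatorname{dom}(R)$. For $\delta>0$ and $\eta\in(0,1)$,*

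$$\sum_k\mathbb P(\|e^{(k)}\|>\delta)\le C+C\sum_k\exp\Big(-\frac{(1-\eta)\delta^2}{2\varepsilon_k}\Big),$$

*where $C$ depends only on $p,\sigma,\delta,\eta$ and, under rule (b), on $\{\nu_k\}$.*

*ii) Almost surely on $\Omega_b$, for every integer $\ell\ge1$,*

$$\limsup_{k\to\infty}\ \sum_{j=k}^{k+\ell-1}\|e^{(j)}\|^2\le2\tau.\tag{6}$$

The right side of (6) does not grow with $\ell$. Errors therefore cannot accumulate along directions of low curvature, which is why no condition number appears in the next result.

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold. Suppose that $F$ is convex and that the solution set of (1) is nonempty and bounded. Let*

$$\rho a_k\le\alpha_k\le a_k,$$

*where $\rho\in(0,1]$ and $\{a_k\}$ is nonincreasing, with $\sum_ka_k=\infty$ and limit $a_\infty<2/L$. Then, for any solution $x^*$, a.s. on $\Omega_b$,*

$$\limsup_{k\to\infty}\|g^{(k)}-\nabla F(x^*)\|^2\le\frac{4\tau}{2-a_\infty L}.\tag{7}$$

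*If $\mathcal M$ has margin $\delta$ and*

$$\tau<\frac{2-a_\infty L}{4}\,\delta^2,\tag{8}$$

*then $x^{(k)}\in\mathcal M$ for all large $k$, a.s. on $\Omega_b$.*

**Remark 1.** For $a_\infty=0$, condition (8) reads $\tau<\delta^2/2$. For $a_\infty\le1/L$, it holds whenever $\tau<\delta^2/4$. Theorem 6 gives a counterexample whenever $\tau>\delta^2/2$. Theorem 3 does not require the iterates or the gradient errors to converge.

For nonconvex problems, we say that $P$ has the *Sard property* if its values at stationary points contain no open interval. This holds if $P$ is convex, and also if $P$ is semialgebraic [4].

**Theorem 4.** *Let Assumptions 1, 2 and 3 hold. Suppose that $P$ has the Sard property, that $\tau=0$, and that $\alpha_k\in[\alpha_{min},\alpha_{max}]$ with $0<\alpha_{min}\le\alpha_{max}<2/L$. Almost surely on the part of $\Omega_b$ where $\{x^{(k)}\}$ is bounded:*

*i) $P(x^{(k)})$ converges, $\operatorname{dist}(0,\partial P(x^{(k)}))\to0$, and every limit point is stationary;*

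*ii) every set that is identifiable at each limit point contains $x^{(k)}$ for all large $k$.*

## 3 Practical implementation

### 3.1 The Prox-LISA algorithm

Algorithm 1 is the method of [10] for problem (1). Draws are independent, so the sample size is not capped by the size of a data set. We write $f_{\mathcal N_k}$ for the mean of the losses in the accepted trial.

---

**Algorithm 1** Prox-LISA

Choose $x^{(0)}\in\operatorname{dom}(R)$, $n\ge2$, $\beta\in(0,1)$, $0<\alpha_{min}\le\alpha_{max}$ and positive tolerances $\{\varepsilon_k\}$.

FOR $k=0,1,2,\dots$

STEP 1. Perform a trial (2) of size $n$. If $V>\varepsilon_k$, replace $n$ by $\lceil nV/\varepsilon_k\rceil$ and repeat STEP 1.

STEP 2. Choose a tentative $\alpha_k\in[\alpha_{min},\alpha_{max}]$.

STEP 3. Compute $y=\operatorname{prox}_{\alpha_kR}(x^{(k)}-\alpha_kg^{(k)})$. Unless

$$f_{\mathcal N_k}(y)\le f_{\mathcal N_k}(x^{(k)})+{g^{(k)}}^T(y-x^{(k)})+\frac{\|y-x^{(k)}\|^2}{2\alpha_k},\tag{9}$$

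replace $\alpha_k$ by $\beta\alpha_k$ and repeat STEP 3.

STEP 4. Set $x^{(k+1)}=y$.

END FOR

---

STEP 1 satisfies Assumption 3(a). The line search makes the restriction $\alpha_{max}<2/L$ unnecessary, although it uses the same sample as the gradient.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $P$ have the Sard property. Suppose that all $\nabla f(\cdot,\xi)$ are $\bar L$-Lipschitz continuous, and that there is no $x\in\operatorname{dom}(R)$ at which $\nabla f(x,\xi)$ is a.s. constant. Run Algorithm 1 with $\tau=0$ and any $\alpha_{max}$. Then conclusions i) and ii) of Theorem 4 hold a.s. on the event that the iterates are bounded.*

The algorithm needs none of $L$, $\bar L$, $p$, $\sigma$ or the margin. The results of Sections 3 and 4 are proved in Appendix 6.

### 3.2 The sampling cost

Under rule (a), one outlier can enlarge all later samples. Rule (b) avoids this.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

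*i) Suppose that $\|\nabla f(x,\xi)-\nabla F(x)\|\le G$ on $\operatorname{dom}(R)$ and that $\varepsilon_k=\tau/\log(k+2)$, with $0<\tau<\infty$. Then STEP 1 of Algorithm 1 uses $\mathcal O(K\log K)$ samples in the first $K$ iterations.*

*ii) Suppose that $\sigma(x)\le\sigma$ on $\operatorname{dom}(R)$. Start iteration $k$ with size $\nu_k$ and double the size after each rejection. The expected number of samples in that iteration is at most*

$$3\max\Big\{\nu_k,\ 2\big(8\sigma^p\varepsilon_k^{-p/2}\big)^{1/(p-1)}\Big\}.$$

*Both counts include rejected trials.*

For example, take $1/\varepsilon_k=\log k\,\log\log k$ and $\nu_k=\lceil1/\varepsilon_k\rceil$ for large $k$. Then $\tau=0$ and rule (b) holds. Iteration $k$ costs $\mathcal O\big((\log k\,\log\log k)^{p/(2p-2)}\big)$ samples in expectation.

## 4 Sharpness of the conditions

Both examples in this section use

$$d=1,\qquad f(x,\xi)=\frac L2x^2+\xi x,\qquad R(x)=\delta|x|,\qquad\mathbb E\xi=0.\tag{10}$$

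The solution is $0$. The set $\{0\}$ is identifiable and has margin $\delta$.

### 4.1 Tolerances above the threshold

**Theorem 6.** *Let $\{\varepsilon_k\}$ be nonincreasing, with $\delta^2/2<\tau\le\infty$. There is $G>0$ such that the following holds for problem (10) with $\xi=\pm G$ equally likely. If the gradients are generated by STEP 1 of Algorithm 1, then, for any positive steplengths, $x^{(k)}\ne0$ for infinitely many $k$ a.s.*

**Corollary 1.** *Fix the parameters of Algorithm 1, with nonincreasing tolerances. The identification statement of Theorem 5 holds for every problem satisfying the assumptions of that theorem if and only if $\varepsilon_k\log k\to0$.*

### 4.2 Control of the true variance

**Proposition 2.** *Let $a>0$ and $q=1+1/a$. In problem (10), let $\xi$ be symmetric with $\mathbb P(|\xi|>t)=t^{-q}$ for $t\ge1$. Suppose that $g^{(k)}$ is the mean of a fresh sample of deterministic size $N_k=\mathcal O(k^a)$, with no test. Then, for any positive steplengths, $x^{(k)}\ne0$ for infinitely many $k$ a.s.*

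For $a<1$ this noise has finite variance. The choice $N_k=\lceil(k+1)^a\rceil$ then gives

$$\mathbb E(\|e^{(k)}\|^2\mid\mathcal F_k)=\mathcal O(k^{-a}),$$

and identification still fails. On the same problem, Theorem 3 and Proposition 1 show that the test identifies the solution with $\mathcal O(\log k\,\log\log k)$ expected samples per iteration.

## Conclusions and future works

Under a bounded moment of any order $p>1$, the sample variance test gives pathwise control of the gradient errors with the Gaussian constant. For identification, the critical scale of the tolerances is $1/\log k$, far above the summable range.

Our identification results are asymptotic. They do not assert convergence of the whole sequence, and boundedness is assumed in the nonconvex case. For nonvanishing steplengths, the best constant lies between $(2-a_\infty L)\delta^2/4$ and $\delta^2/2$, and we have not determined it. Explicit bounds on the last iteration outside the active set also remain to be found.

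## Appendices

## 5 Proofs of theorems for Section 2

For a sample $X_1,\dots,X_n$, write

$$S^2=nV=\frac1{n(n-1)}\sum_{i<j}\|X_i-X_j\|^2.$$

If $\phi$ is real-valued and 1-Lipschitz, this formula shows that the sample variance of $\phi(X_1),\dots,\phi(X_n)$ is at most $S^2$.

Lemma 1 treats bounded scalars by exponential tilting. Lemma 2 allows the scalar function to depend on a few members of the sample.

**Lemma 1.** *Let $B,t>0$ and $\eta\in(0,1/5]$. There are $n_0$ and $c>0$, depending only on $B,t,\eta$, with the following property. Let $Y_1,\dots,Y_n$, $n\ge n_0$, be independent copies of $Y\in[-B,B]$, with sample variance $S_Y^2$. Set $q=\mathbb P(\bar Y-\mathbb EY\ge t)$. For every $v>0$, at least one of the following holds:*

*a. $q\le4\exp(-cn)\,\mathbb P(S_Y^2>v)$;*

*b. $v\ge t^2/8$ and $q\le\exp\big(-(1-\eta)^3nt^2/(2v)\big)$.*

*Proof.* Assume $q>0$. Let $\mu$ be the law of $Y-\mathbb EY$, let $\Lambda$ be its logarithmic moment generating function, and let $I$ be the convex conjugate of $\Lambda$. Set $t_1=(1-\eta)t$. The Chernoff bound, Hoeffding's lemma and convexity give

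$$q\le\exp(-nI(t)),\qquad I(t)\ge\frac{t^2}{2B^2},\qquad I(t_1)\le(1-\eta)I(t).\tag{11}$$

Since $q>0$, the support of $\mu$ reaches $t$. Hence $\Lambda'(\theta_1)=t_1$ for some $\theta_1>0$.

For $0\le\theta\le\theta_1$, consider the law $d\mu_\theta=\exp(\theta y-\Lambda(\theta))\,d\mu$. It has mean $\Lambda'(\theta)$, variance $\Lambda''(\theta)$ and relative entropy $\mathrm{KL}(\mu_\theta\|\mu)=I(\Lambda'(\theta))\le I(t_1)$. Define

$$v_*=\sup\{\operatorname{Var}(Q):\mathrm{KL}(Q\|\mu)\le I(t_1)\}.$$

The mixture $(\mu+\mu_{\theta_1})/2$ is admissible, so $v_*\ge t_1^2/4$. Moreover, $\Lambda'(\theta)\le v_*\theta$ on $[0,\theta_1]$. Therefore

$$I(t_1)=\int_0^{\theta_1}\theta\Lambda''(\theta)\,d\theta\ge\frac1{v_*}\int_0^{\theta_1}\Lambda'(\theta)\Lambda''(\theta)\,d\theta=\frac{t_1^2}{2v_*}.$$

If $v\ge(1-\eta)v_*$, these bounds and (11) give b, since $(1-\eta)^3\ge1/2$.

Otherwise some admissible $Q$ satisfies $\operatorname{Var}(Q)-v\ge\eta v_*/2\ge\eta t^2/16$. Under $Q^n$, the sample variance has mean $\operatorname{Var}(Q)$ and variance at most $8B^4/n$. By Chebyshev's inequality, the event $A=\{S_Y^2>v\}$ has $Q^n(A)\ge1-\eta/2$ for $n\ge n_0(B,t,\eta)$. The data processing inequality gives

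$$Q^n(A)\log\frac1{\mu^n(A)}\le n\,\mathrm{KL}(Q\|\mu)+\log2\le n(1-\eta)I(t)+\log2.$$

Thus $\mu^n(A)\ge\frac14\exp(-n(1-\eta/2)I(t))$. Together with (11), this proves a with $c=\eta t^2/(4B^2)$. □

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent copies of $X$, let $m\le n$, and set $Z=(X_1,\dots,X_m)$. For a measurable family of functions $|\phi_z|\le B$, define*

$$H(z)=\frac1n\sum_{i=1}^n\phi_z(X_i)-\mathbb E\phi_z(X).$$

*Then $\mathbb P(H(Z)\ge t+2Bm/n)\le\sup_z\mathbb P(H(z)\ge t)$.*

*Proof.* Keep $Z$ as the index, and replace $X_1,\dots,X_m$ in the average by independent copies. The average changes by at most $2Bm/n$, and the new sample is independent of $Z$. Now condition on $Z$. □

**Proof of Theorem 1.** It suffices to prove (5) for $\eta\le1/10$ with $(1-\eta)^3(1-5\eta)^2$ in place of $1-\eta$. We may also assume $\varepsilon\le\varepsilon_0(p,\sigma,\delta,\eta)$, since larger values are covered by increasing $C$. Set

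$$E=\{\|\bar X\|>\delta,\ S^2\le n\varepsilon\},\qquad r=\mathbb P(S^2>n\varepsilon).$$

We first show that $X$ cannot concentrate near a point far from its mean. Let $\|z\|\ge\delta/2$ and $\pi=\mathbb P(\|X-z\|>\delta/4)$. Projecting on $z/\|z\|$ and using Hölder's inequality gives

$$0\ge(1-\pi)\delta/4-\sigma\pi^{1-1/p}.$$

Consequently,

$$\mathbb P(\|X-z\|>\delta/4)\ge\pi_0:=\min\Big\{\frac12,\Big(\frac{\delta}{8\sigma}\Big)^{p/(p-1)}\Big\}\qquad\text{if }\|z\|\ge\delta/2.\tag{12}$$

Put $\kappa=\pi_0\delta/4$ and $v_0=\kappa^2/144$. Below, $n_1=n_1(p,\sigma,\delta,\eta)$ is chosen large enough for Cases 1 and 2.

*Case 1: $n\ge n_1$ and $n\varepsilon\le v_0$.* At least half of the indices satisfy $\|X_i-\bar X\|^2\le2S^2$. By exchangeability, the event

$$E_1=E\cap\{\|X_1-\bar X\|^2\le2S^2\}$$

has probability at least $\mathbb P(E)/2$. On $E_1$,

$$\|X_1\|\ge\delta/2,\qquad\frac1n\sum_i\|X_i-X_1\|\le3\sqrt{v_0}=\kappa/4.$$

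Take $\phi_z(x)=-\min\{\|x-z\|,\delta\}$, which is 1-Lipschitz. By (12), $\mathbb E\phi_z(X)\le-\kappa$ for $\|z\|\ge\delta/2$. Hence $H(X_1)\ge3\kappa/4$ on $E_1$.

For $n\ge8\delta/\kappa$, apply Lemma 2 with $m=1$, $B=\delta$ and $t=\kappa/2$. Then apply Lemma 1 to $Y=\phi_z(X)$ with $v=n\varepsilon$. Alternative b is excluded because $v_0<t^2/8$. Since $\mathbb P(S_Y^2>v)\le r$, we obtain

$$\mathbb P(E)\le8\exp(-cn)\,r.$$

*Case 2: $n\ge n_1$ and $n\varepsilon>v_0$.* Let $T$ be the projection onto the centered ball of radius $B$, to be chosen below. Set

$$W_i=\|X_i-T(X_i)\|=(\|X_i\|-B)_+,\qquad\mu_B=\sigma^pB^{1-p}\ge\mathbb EW_i.$$

We first bound the probability of $E_2=E\cap\{\bar W>\eta\delta\}$. The sample variance of the $W_i$ is at most $S^2$. Thus, on $E_2$,

$$\sum_iW_i^2\le n^2\varepsilon+n\bar W^2\le K\varepsilon\Big(\sum_iW_i\Big)^2,\qquad K=\frac1{(\eta\delta)^2}+\frac1{v_0}.$$

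The terms larger than $b'=2K\varepsilon\sum_iW_i$ therefore contribute at most half of $\sum_iW_i$. The deterministic number $b=2K\varepsilon n\eta\delta$ is at most $b'$. It follows that

$$\sum_i\min\{W_i/b,1\}\ge\sum_i\min\{W_i/b',1\}\ge\frac1{4K\varepsilon}.$$

The left side is a sum of independent variables in $[0,1]$, with expectation at most $\mu_B/(2K\varepsilon\eta\delta)$. The constant $K$ does not depend on $B$. We can therefore fix $B=B(p,\sigma,\delta,\eta)$ so large that $2\mu_B\le\eta\delta$ and the Chernoff bound gives

$$\mathbb P(E_2)\le\Big(\frac{2\mathrm e\,\mu_B}{\eta\delta}\Big)^{1/(4K\varepsilon)}\le\exp\Big(-\frac{\delta^2}{2\varepsilon}\Big).\tag{13}$$

Next let $U_i=T(X_i)-\mathbb ET(X)$. Since $\|\mathbb ET(X)\|\le\mu_B\le\eta\delta$,

$$E\setminus E_2\subseteq E_3:=\{\|\bar U\|>(1-2\eta)\delta\}.$$

We approximate the direction of $\bar U$ by a subsample, as in Maurey's empirical method [15]. Let $m=\lceil2B^2/(\eta\delta)^2\rceil$, and let $\bar U_m$ be the mean of $U_1,\dots,U_m$. Conditionally on the unordered sample, these $m$ terms are drawn without replacement. The conditional expectation of $\|\bar U_m-\bar U\|^2$ is therefore at most $B^2/m$.

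Hence $\|\bar U_m-\bar U\|\le\eta\delta$ on a part of $E_3$ with probability at least $\mathbb P(E_3)/2$. On that part, $u=\bar U_m/\|\bar U_m\|$ is well defined and satisfies

$$u^T\bar U\ge\|\bar U\|-2\eta\delta>(1-4\eta)\delta.$$

The function $u^TT(\cdot)$ is 1-Lipschitz, is bounded by $B$, and depends only on $X_1,\dots,X_m$. For $n\ge\max\{m,2Bm/(\eta\delta)\}$, Lemmas 2 and 1 with $t=(1-5\eta)\delta$ and $v=n\varepsilon$ give

$$\mathbb P(E_3)\le8\exp(-cn)\,r+2\exp\Big(-\frac{(1-\eta)^3(1-5\eta)^2\delta^2}{2\varepsilon}\Big).$$

Adding (13) completes this case.

*Case 3: $n<n_1$.* Choose $\varepsilon_0=\delta^2/(16n_1^3)$. If $S^2\le n\varepsilon$, all pairwise distances in the sample are at most $\delta/4$. Thus $E$ implies $\|X_1\|\ge\delta/2$. By (12),

$$r\ge\mathbb P(\|X_2-X_1\|>\delta/4)\ge\pi_0\,\mathbb P(\|X_1\|\ge\delta/2)\ge\pi_0\,\mathbb P(E).$$

This gives (5) with $C\ge\exp(cn_1)/\pi_0$. □

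We now number all trials of the run consecutively. Let $n_j$ be the size of trial $j$, and let $r_j$ be its conditional probability of rejection given the preceding history.

**Lemma 3.** *Let Assumptions 2 and 3 hold.*

*a. Set $n_*(\varepsilon)=(8\sigma^p\varepsilon^{-p/2})^{1/(p-1)}$. If $\sigma(x^{(k)})\le\sigma$, a trial of iteration $k$ with size at least $n_*(\varepsilon_k)$ has rejection probability at most $1/4$. The conditional expected number of trials in that iteration is at most $n_*(\varepsilon_k)+2$.*

*b. For every $c>0$, $\mathbb E\sum_j\exp(-cn_j)r_j$ is bounded by a finite constant depending only on $c$ and, under rule (b), on $\{\nu_k\}$.*

*Proof.* For the centered gradients $X_i$, we have $V\le2n^{-2}\sum_i\|X_i\|^2$. Since $p/2\le1$, this gives $\mathbb EV^{p/2}\le2\sigma^pn^{1-p}$. Markov's inequality and the strict increase of the sizes prove a.

The expectation in b equals that of $\sum_j\exp(-cn_j)\mathbf 1\{j\text{ is rejected}\}$. Under rule (a), each size is rejected at most once in the run, so this sum is at most $\sum_n\exp(-cn)$. Under rule (b), it is at most $\sum_k\sum_{n\ge\nu_k}\exp(-cn)$, which is finite. □

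**Proof of Theorem 2.** Fix $\sigma,\delta>0$ and $\eta\in(0,1/2)$. Consider only iterations with $\sigma(x^{(k)})\le\sigma$. Call a trial *misleading* if it is accepted and its error exceeds $\delta$. Call it *exceptional* if, conditionally on the preceding history, the second term on the right of (5) exceeds the first. The latter property is determined before the trial is drawn.

An exceptional trial $j$ is misleading with conditional probability at most $2C\exp(-cn_j)r_j$. By Lemma 3b, the number of misleading exceptional trials has finite expectation. In particular, it is finite a.s.

Let $A_k(\delta)$ be the event that $\sigma(x^{(k)})\le\sigma$ and iteration $k$ ends with a misleading trial that is not exceptional. Lemma 3a gives

$$\begin{aligned}\mathbb P(A_k(\delta)\mid\mathcal F_k)&\le2C\big(n_*(\varepsilon_k)+2\big)\exp\Big(-\frac{(1-\eta)\delta^2}{2\varepsilon_k}\Big)\\&\le C'\exp\Big(-\frac{(1-2\eta)\delta^2}{2\varepsilon_k}\Big),\end{aligned}\tag{14}$$

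because $n_*(\varepsilon)$ is proportional to a power of $1/\varepsilon$. Summing and renaming $\eta$ proves i).

For ii), assume $\tau<\infty$. Fix rational numbers $\delta_0,\dots,\delta_{\ell-1}\ge0$ with $\sum_i\delta_i^2>2\tau$. Choose $\eta$ so that

$$c'=\frac{1-2\eta}{2}\sum_i\delta_i^2>\tau.$$

Successive conditioning in (14) yields

$$\mathbb P\Big(\bigcap_{i:\delta_i>0}A_{k+i}(\delta_i)\Big)\le C''\exp\Big(-\frac{c'}{\max_{i<\ell}\varepsilon_{k+i}}\Big)\le C''\sum_{i<\ell}\exp(-c'/\varepsilon_{k+i}).$$

This is summable in $k$. Apply the Borel–Cantelli lemma and discard the finitely many misleading exceptional trials. Almost surely on $\{\sup_k\sigma(x^{(k)})\le\sigma\}$, only finitely many $k$ then satisfy $\|e^{(k+i)}\|>\delta_i$ for all $i$ with $\delta_i>0$.

This holds simultaneously for all integers $\sigma,\ell$ and all such rational vectors. If (6) failed, a subsequence of $(\|e^{(k+i)}\|)_{i<\ell}$ would converge in $[0,\infty]^\ell$ to a vector of squared norm greater than $2\tau$. A rational vector slightly below that limit would give a contradiction. □

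The next two proofs are deterministic once (6) holds. Define

$$d^{(k)}=\frac{x^{(k)}-x^{(k+1)}}{\alpha_k},\qquad w^{(k)}=d^{(k)}-g^{(k)}\in\partial R(x^{(k+1)}).$$

For a differentiable function $\phi$, write $D_\phi(y,x)=\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)$. The subgradient inequality for $R$ and the Lipschitz continuity of $\nabla F$ give

$$P(x^{(k+1)})-P(x^{(k)})\le-\alpha_k\|d^{(k)}\|^2+\alpha_k{e^{(k)}}^Td^{(k)}+D_F(x^{(k+1)},x^{(k)}),\tag{15}$$

$$\|w^{(k)}+\nabla F(x^{(k+1)})\|\le(1+\alpha_kL)\|d^{(k)}\|+\|e^{(k)}\|.\tag{16}$$

The last term in (15) is at most $L\alpha_k^2\|d^{(k)}\|^2/2$.

**Proof of Theorem 3.** Assume $\tau<\infty$ and fix a trajectory satisfying (6). Set $\Gamma_k=P(x^{(k)})-P(x^*)$ and $b=1-a_\infty L/2$. Fix $\eta\in(0,b/2)$. Throughout, $k$ is large enough that $1-\alpha_kL/2\ge b-\eta$.

Since $P$ is convex with a bounded solution set, $\{P\le P(x^*)+\eta\}$ lies in a ball of some radius $r>0$ around $x^*$. By convexity, every subgradient of $P$ outside this sublevel set has norm at least $s=\eta/r$.

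Suppose that $\Gamma_{k+1}>\eta$. Then (16) gives $s\le3\|d^{(k)}\|+\|e^{(k)}\|$, and hence $\|d^{(k)}\|^2\ge s^2/18-\|e^{(k)}\|^2$. From (15) and Young's inequality,

$$\Gamma_{k+1}-\Gamma_k\le\alpha_k\Big(-\eta\|d^{(k)}\|^2+\frac{\|e^{(k)}\|^2}{4(b-2\eta)}\Big)\le a_k\big(K\|e^{(k)}\|^2-\gamma\big),\tag{17}$$

where

$$K=\frac1{4(b-2\eta)}+\eta,\qquad\gamma=\min\{\eta,\rho\eta s^2/18\}.$$

Choose $\ell$ with $K(2\tau+\eta)/\ell\le\gamma/2$. Cover an interval of indices by blocks of length $\ell$ and use (6). For all large $k$ and all $n\ge k$, this gives

$$\sum_{j=k}^n\big(K\|e^{(j)}\|^2-\gamma/2\big)\le K(2\tau+\eta).$$

Since $\{a_j\}$ is nonincreasing, summation by parts bounds the same sum with weights $a_j$ by $a_kK(2\tau+\eta)$. Thus, if $\Gamma_j>\eta$ for $k<j\le n$, summing (17) yields

$$\Gamma_n+a_nK\|e^{(n)}\|^2\le\Gamma_k+a_kK(2\tau+\eta)+a_n\eta-\frac\gamma2\sum_{j=k}^{n-1}a_j.\tag{18}$$

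Because $\sum_ja_j=\infty$, we must have $\Gamma_k\le\eta$ infinitely often. Apply (18) with the last such $k\le n$. Letting $n\to\infty$ and then $\eta\to0$ gives

$$\limsup_n\Big(\Gamma_n+\frac{a_\infty}{4b}\|e^{(n)}\|^2\Big)\le\frac{a_\infty\tau}{2b}.$$

Let $h^{(n)}=\nabla F(x^{(n)})-\nabla F(x^*)$. Smooth convexity and $-\nabla F(x^*)\in\partial R(x^*)$ imply

$$\|h^{(n)}\|^2\le2LD_F(x^{(n)},x^*)\le2L\Gamma_n.$$

With $\omega=a_\infty L/(2-a_\infty L)$, we obtain

$$\limsup_n\big(\|h^{(n)}\|^2+\omega\|e^{(n)}\|^2\big)\le2\omega\tau.$$

If $\omega>0$, the inequality $\|h+e\|^2\le(1+1/\omega)(\|h\|^2+\omega\|e\|^2)$ proves (7). If $\omega=0$, then $h^{(n)}\to0$ and (7) follows from (6) with $\ell=1$.

For identification, suppose that $x^{(k+1)}\notin\mathcal M$. Let $z=\Pi x^{(k+1)}$ and $u=(x^{(k+1)}-z)/\|x^{(k+1)}-z\|$. The subgradient inequality and Definition 2 give $u^T(w^{(k)}-v^*)\ge\delta$. Since $u$ is normal to $\mathcal M$ at $z$, we also have $u^T(x^{(k)}-z)\le\operatorname{dist}(x^{(k)},\mathcal M)$. Hence

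$$\begin{aligned}\operatorname{dist}(x^{(k+1)},\mathcal M)&=u^T\big(x^{(k)}-z-\alpha_k(g^{(k)}+w^{(k)})\big)\\&\le\operatorname{dist}(x^{(k)},\mathcal M)-\alpha_k\big(\delta-\|g^{(k)}+v^*\|\big).\end{aligned}$$

By (7) and (8), the last bracket is eventually bounded below by a positive constant. Since $\sum_k\alpha_k=\infty$, the iterates reach $\mathcal M$ after that time. The same inequality prevents them from leaving. □

**Proof of Theorem 4.** Fix a bounded trajectory satisfying (6). Then $e^{(k)}\to0$, and (15) gives

$$P(x^{(k+1)})-P(x^{(k)})\le-\gamma\|d^{(k)}\|^2+o(1)\tag{19}$$

for some $\gamma>0$. The vectors $w^{(k)}$ are bounded. The subgradient inequality and lower semicontinuity therefore show that $P(x^{(k)})$ is bounded, and that $P(x^{(k)})\to P(\bar x)$ along any subsequence converging to $\bar x$.

We use a level crossing argument familiar from stochastic approximation [2]. Suppose that

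$$\liminf_kP(x^{(k)})<t<\limsup_kP(x^{(k)}).$$

Infinitely many $k$ satisfy $P(x^{(k)})<t\le P(x^{(k+1)})$. Along these indices, (19) implies $d^{(k)}\to0$ and $P(x^{(k+1)})\to t$. By (16) and the closedness of the graph of $\partial R$, a subsequence converges to a stationary point with value $t$. This would hold for an interval of values $t$, contrary to the Sard property.

Thus $P(x^{(k)})$ converges. Now (19) gives $d^{(k)}\to0$, and (16) proves i).

If ii) failed, a subsequence of points $x^{(k+1)}\notin\mathcal M$ would converge to a limit point $\bar x$. Along it, $w^{(k)}\to-\nabla F(\bar x)$, which contradicts Definition 1. □

## 6 Proofs of the results for Sections 3 and 4

**Proof of Theorem 5.** Condition (9) holds whenever $\alpha_k\le1/\bar L$. The accepted steplengths are therefore at least $\min\{\alpha_{min},\beta/\bar L\}$. Also, $\sigma(x)\le\sigma(y)+2\bar L\|x-y\|$. Bounded trajectories thus belong to $\Omega_b$, and $e^{(k)}\to0$ on them a.s.

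Let $\mathcal K$ be the intersection of $\operatorname{dom}(R)$ with a closed ball, and consider iterations with $x^{(k)}\in\mathcal K$. We first show that accepted samples are eventually large. For independent $\xi,\xi'$, the function

$$x\mapsto\mathbb E\min\Big\{\tfrac12\|\nabla f(x,\xi)-\nabla f(x,\xi')\|^2,\,1\Big\}$$

is continuous and positive. It is therefore at least $2v$ on $\mathcal K$, for some $v>0$. Hoeffding's inequality for U-statistics of order two with values in $[0,1]$ [12] gives

$$\mathbb P(S^2\le v)\le\exp(-2\lfloor n/2\rfloor v^2)\le\exp(-nv^2/2).$$

A trial $j$ with $n_j\varepsilon_k\le v$ consequently has $r_j\ge1-\exp(-v^2)$. Its acceptance probability is at most $C\exp(-n_jv^2/2)r_j$. By Lemma 3b, only finitely many such trials are accepted a.s.

Next fix $\eta>0$. For $x\in\mathcal K$, the functions $y\mapsto D_{f(\cdot,\xi)}(y,x)$ are uniformly bounded and uniformly Lipschitz on $\mathcal K$. Let $\bar f$ be the mean loss of a trial of size $n$. Hoeffding's inequality and a finite net give

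$$\mathbb P\Big(\sup_{y\in\mathcal K}|D_{\bar f}(y,x)-D_F(y,x)|>\eta\Big)\le C\exp(-cn),$$

with constants independent of $x\in\mathcal K$.

Sizes within an iteration are distinct. The probability that this deviation occurs in some trial of iteration $k$ with $n>v/\varepsilon_k$ is therefore at most $C'\exp(-cv/\varepsilon_k)$. These bounds are summable because $\tau=0$.

Taking countably many balls and values of $\eta$, we conclude from (9) that, a.s. on bounded trajectories,

$$D_F(x^{(k+1)},x^{(k)})\le\frac{\alpha_k}2\|d^{(k)}\|^2+o(1).$$

Inserted in (15), this proves (19). The rest of the proof of Theorem 4 applies unchanged. □

**Proof of Proposition 1.** In i), every trial has $S^2\le2G^2$. All sizes in the first $K$ iterations are therefore at most

$$\bar n=\max\{n_{init},\lceil2G^2/\varepsilon_K\rceil\}=\mathcal O(\log K),$$

where $n_{init}$ is the initial size. Each size is rejected at most once, so the total cost is at most $K\bar n+\bar n^2$.

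In ii), let $n'$ be the first size in the doubling sequence that is at least $n_*(\varepsilon_k)$. Then $n'\le\max\{\nu_k,2n_*(\varepsilon_k)\}$. Smaller trials cost at most $n'$ in total. By Lemma 3a, the others have expected cost at most $\sum_{i\ge0}2^in'4^{-i}=2n'$. □

**Proof of Theorem 6.** Choose $\delta'>\delta$ and $\eta>0$ such that

$$c':=(1+\eta)^3{\delta'}^2/2<\tau.$$

The Cramér rate function of a symmetric sign is $t^2/2+\mathcal O(t^4)$. For sufficiently large $G>\delta'$, Cramér's theorem therefore gives $c_0>0$ such that the mean $\bar\xi_n$ of $n$ draws satisfies

$$\mathbb P(|\bar\xi_n|\ge\delta')\ge c_0\exp\Big(-\frac{(1+\eta)^2n{\delta'}^2}{2G^2}\Big)\qquad\forall n\ge1.\tag{20}$$

For this noise, $S^2=\frac n{n-1}(G^2-\bar\xi_n^2)$. Acceptance thus means that $|\bar\xi_n|$ is at least a certain threshold. Conditioning on acceptance cannot decrease the probability in (20).

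Choose $n_1$ so that $n/(n-1)\le1+\eta$ for $n\ge n_1$. If iteration $k$ starts with a size below $n_1$, all its first draws agree with probability at least $2^{-n_1}$. They are then accepted, and $|e^{(k)}|=G$.

If the starting size ever reaches $n_1$, let $N'$ be its first such value. A later rejection at iteration $j$ produces a size at most $(1+\eta)G^2/\varepsilon_j+1$. Since the tolerances are nonincreasing, every size at a subsequent iteration $k$ is at most $N'+1+(1+\eta)G^2/\varepsilon_k$. By (20),

$$\mathbb P(|e^{(k)}|\ge\delta'\mid\mathcal F_k)\ge c_1\exp(-c'/\varepsilon_k),$$

where $c_1>0$ depends on $N'$ but not on $k$.

In both situations the conditional probabilities have an infinite sum. Lévy's extension of the Borel–Cantelli lemma gives $|e^{(k)}|>\delta$ infinitely often a.s. At each such iteration, either $x^{(k)}\ne0$, or soft thresholding gives $x^{(k+1)}\ne0$. □

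**Proof of Corollary 1.** Sufficiency is Theorem 5. If $\varepsilon_k\log k\not\to0$, then $\tau>0$. Apply Theorem 6 with $\delta^2<2\tau$. Its problem satisfies the assumptions of Theorem 5.

Condition (9) forces $\alpha_k\le1/L$ whenever the iterate moves. Hence $|x^{(k+1)}|\le\max\{|x^{(k)}|,G/L\}$, and the trajectory is bounded. The only stationary point is $0$, and the identifiable set $\{0\}$ is a.s. not identified. □

**Proof of Proposition 2.** Lévy's inequality for independent symmetric variables gives

$$\mathbb P(|\bar\xi_n|>\delta)\ge\tfrac12\,\mathbb P\big(\max_{i\le n}|\xi_i|>n\delta\big)\ge c\,n^{1-q}$$

for all $n$, with $c=c(\delta,q)>0$. Since $N_k=\mathcal O(k^a)$ and $a(q-1)=1$, the independent events $\{|e^{(k)}|>\delta\}$ have a divergent sum of probabilities. They occur infinitely often a.s., and the proof ends as that of Theorem 6. □
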